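# Lower Bounds on the Convergence Rates of Perturbation-Analysis-Robbins–Monro-Single-Run Algorithms for Two Queues in Tandem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tang, Chen, and Han obtained convergence rates for single-run optimization of the $GI/G/1$ queue when the interarrival distribution is Hölder of order $\mu$. For step sizes $a_n$ of order $1/n$, their exponent is limited by $\min(\mu,1/2)$. We show that the limit $\mu$ is attained once a second server is added. Our example has two identical deterministic servers in tandem, a quadratic performance measure, and a derivative estimate that is exact over each regenerative cycle when the parameter is fixed. For every observation period and every $\mu<1/2$, a Hölder interarrival law keeps the error above a multiple of $a_n^\mu/\log n$. A law with an unbounded density keeps it above $(\log n)^{-1-o(1)}$. Both bounds hold with probability close to one if the algorithm starts below the optimum with small steps. They are nearly matched by almost sure upper bounds $O(a_n^\mu)$, under a gain condition, and $O(1/\log n)$. With periodic arrivals the algorithm can converge to a nonstationary point. For one server, with a Lipschitz derivative and moments of all orders, the Hölder condition can be dropped.**

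***Index Terms*—Convergence rates, lower bounds, perturbation analysis, stochastic approximation, tandem queues.**

## I. Introduction

The Perturbation-Analysis-Robbins–Monro-Single-Run (PARMSR) algorithm [12] adjusts a parameter of a queueing system while the system runs, using derivative estimates from infinitesimal perturbation analysis (IPA). If updates are made only between regenerative cycles, each cycle is an ordinary sample at a fixed parameter. If they are made every $L$ customers, the parameter moves inside a cycle and may change the order of events.

For the $GI/G/1$ queue, convergence with a fixed $L$ was proved in [5], [10], and [13]. Tang, Chen, and Han [14] obtained the almost sure rate $o(a_n^\delta)$ at a nondegenerate minimum. They assume that the interarrival distribution function is Hölder of order $\mu$. When $a_n=\bar a/n$ and all moments are finite, their Condition A8) allows exactly the exponents $\delta<\min(\mu,1/2)$. They also suggest that the algorithm may apply to more general systems.

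Later work supports that suggestion. Under regularity conditions, fixed-period and regenerative updating satisfy the same central limit theorem, both for the $GI/G/1$ queue [16] and, with averaging, for general regenerative systems [15]. Mean square errors of order $1/n$, up to logarithms, are obtained in [4] and [11] under Lipschitz conditions on the transition kernel. Convergence under weaker continuity is studied in [6]. None of these results decides whether a small $\mu$ really slows the algorithm.

We show that the answer depends on the number of servers. For two servers in tandem the exponent $\mu$ is sharp. Without a Hölder condition the worst rate is $1/\log n$, up to iterated logarithms, even though the second derivative at the optimum is positive. In the same examples regenerative updating is gradient descent without noise. For one server, with moments of all orders, the Lipschitz condition that [14] imposes on the derivative makes the Hölder condition unnecessary.

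The example uses a classical fact [1], [7]: if two servers have the same constant service time, nobody waits at the second. We let the common service time vary between customers, as in [3]. After a small decrease of the parameter, a customer may find the first server idle and the second busy. The delay is tiny, but the IPA estimate changes by at least one, always with the same sign. Where the arrival law is concentrated, these errors form a barrier. Spurious derivatives caused by cancelling kinks are also known in automatic differentiation [2]. Here the algorithm's own motion produces them, even when the interarrival law has no atoms.

Section II describes the systems and states the main results, and Section III proves them. Periodic arrivals are treated in Section IV. Section V comments on the scope of the results.

## II. The PARMSR Algorithm for One Server and for Two Servers in Tandem

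Fix $L\ge1$, $\bar a>0$, and $\nu\in(0,1]$, and put $a_n=\bar a n^{-\nu}$. The algorithm starts at an index $n_0\ge3$, with an empty system and a given $\theta_{n_0}\in[a,b]$. Customers $nL+1,\dots,nL+L$ form the $n$th period and are served with parameter $\theta_n$. The update is

$$\theta_{n+1}=\Pi(\theta_n-a_nf_{n+1}),\tag{1}$$

where $\Pi$ is the projection onto $[a,b]$ and $f_{n+1}$ is the average IPA derivative of the costs of these customers. We write $J(\theta)$ for the long-run cost per customer at a fixed $\theta$, and $f=J'$.

Customer $i$ arrives at time $t_i$, and $A_i=t_{i+1}-t_i$. Service is in order of arrival. Let $x_i$ be the service time and $x_i'$ its derivative in the parameter. At the first server, the departure time $D_i$ and its IPA derivative $\alpha_i$ satisfy

$$D_i=\max(D_{i-1},t_i)+x_i,\qquad \alpha_i=\chi_{i-1}\alpha_{i-1}+x_i',\qquad \chi_i=\mathbf 1\{D_i\ge t_{i+1}\}.\tag{2}$$

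We initialize with $\chi_{n_0L}=0$ and $\alpha_{n_0L}=1$. The system time at this server is $T_i=D_i-t_i$. Its idle time before customer $i$ is $I_i=D_i-D_{i-1}-x_i$, with IPA derivative $\alpha_i-\alpha_{i-1}-x_i'$.

*The tandem line.* Let $[a,b]=[2,4]$ and $\theta^0\in[3,7/2]$. A customer of period $n$ has service time $x_i=\theta_n$ at both servers. The departure time from the second server and its IPA derivative are

$$\tilde D_i=\max(\tilde D_{i-1},D_i)+x_i,\qquad 
\beta_i=\begin{cases}\beta_{i-1}+1,&\tilde D_{i-1}\ge D_i,\\ \alpha_i+1,&\text{otherwise.}\end{cases}$$

Put $V_i=\tilde D_i-D_i$. The cost of customer $i$ is

$$V_i+I_i+\tfrac12(\theta-\theta^0)^2 .$$

Thus we charge for time at the second station and for idleness of the first server. With $\kappa_i=\beta_i-\alpha_i-1$, the IPA derivative of this cost is

$$g_i+(\alpha_i-\alpha_{i-1}),\qquad g_i=\theta_n-\theta^0+\kappa_i.\tag{3}$$

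Since service is deterministic, (3) can be computed as soon as customer $i$ arrives. We use the following conditions.

A1) The $A_i$ are i.i.d. copies of a variable $A$ with $4<EA<\infty$ and $P\{A>8\}>0$.

A2) There is a constant $\beta_0$ such that $P\{t\le A\le t+h\}\le\beta_0h^\mu$ for all $t,h\ge0$.

Condition A2) is Condition A8)-a) of [14]. At a fixed $\theta$ we have $V_i=\theta$ and $\kappa_i=0$, and the mean idle time is $EA-\theta$. Therefore

$$J(\theta)=EA+\tfrac12(\theta-\theta^0)^2,$$

and (3) equals $f(\theta)$ plus a telescoping term.

Our interarrival laws have the form $A=U+X$, where $U$ is uniform on $\{1,5,9\}$ and independent of $X$.

- In the law $H_\mu$, $0<\mu<1/2$, we take $X=\sum_{j\ge1}\epsilon_jr^j$, where $r=2^{-1/\mu}$ and the $\epsilon_j$ are independent fair signs.
- In the law $H_0$, we take $X=-2^{-Q}+e^{-2^Q}W$, where $P\{Q=q\}=1/(q(q+1))$ for $q\ge1$ and $W$ is independent and uniform on $[-1,1]$.

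In both cases $|X|<1$, so A1) holds. The law $H_0$ has a density. Under $H_\mu$, the variable $X$ is carried by $2^j$ intervals of mass $r^{j\mu}$, separated by more than $r^j$. Hence $H_\mu$ satisfies A2).

*Theorem 2.1:* Consider the tandem line, and let $0<\mu<1/2$.

a) Suppose that A1) and A2) hold, and that $\bar a>\mu$ if $\nu=1$. Then $|\theta_n-\theta^0|=O(a_n^\mu)$ a.s.

b) Let $A$ have law $H_\mu$ and let $\theta^0=3$. There is $c>0$ such that, for every fixed initial value in $[2,3)$,

$$\lim_{n_0\to\infty}P\Big\{\theta^0-\theta_n\ge \frac{c\,a_n^\mu}{\log n}\ \text{ for all }n\ge n_0\Big\}=1.$$

*Theorem 2.2:* Consider the tandem line.

a) Under A1), $|\theta_n-\theta^0|=O(1/\log n)$ a.s.

b) Let $A$ have law $H_0$ and let $\theta^0=3$. There is $c>0$ such that, for every fixed initial value in $[2,3)$,

$$\lim_{n_0\to\infty}P\Big\{\theta^0-\theta_n\ge \frac{c}{\log n\,(\log\log n)^4}\ \text{ for all }n\ge n_0\Big\}=1.$$

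The errors in parts b) have one sign, so the same lower bounds hold for the averaged iterates. For large $n_0$ they also exclude a central limit theorem at the scale $a_n^{1/2}$.

*The single server.* Now remove the second server and allow random service times $x_i(\theta)$. The cost is $J(T_i,\theta)+c_0I_i$, where $c_0$ is a constant. The case $c_0=0$ is that of [14]. The IPA derivative is

$$g_i+c_0(\alpha_i-\alpha_{i-1}),\qquad g_i=J_t(T_i,\theta_n)\alpha_i+J_\theta(T_i,\theta_n)-c_0x_i'.\tag{4}$$

The conditions below refer to an interval $[a^*,b^*]$ with $a^*<a<b<b^*$.

B1) The sequences $\{A_i\}$ and $\{x_i(\cdot)\}$ are i.i.d. and mutually independent, and $Ex_i(b^*)<EA_i<\infty$. Each $x_i(\cdot)$ is nonnegative, nondecreasing, and differentiable. The maximum $Y_i$ of $1$, $x_i(b^*)$, $\sup x_i'$, and the Lipschitz constant of $x_i'$ has moments of all orders.

B2) On $[0,t]\times[a^*,b^*]$, the functions $J_t$ and $J_\theta$ are Lipschitz with constants bounded by a polynomial in $t$.

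B3) The derivative $f$ exists and is Lipschitz. For some $\theta^0\in(a,b)$ we have $f'(\theta^0)=M>0$, and $(\theta-\theta^0)f(\theta)>0$ at every other $\theta\in[a,b]$.

*Theorem 2.3:* Let B1)–B3) hold for the single server. Then $|\theta_n-\theta^0|=o(a_n^\delta)$ a.s. for every $\delta\in(0,1/2)$, provided that $\delta<\bar aM$ if $\nu=1$.

This theorem asks for more moments than [14], but for no continuity of either distribution.

## III. The Proofs of the Main Results

We write $C$ for constants that may change from line to line and do not depend on $n_0$. Let $\mathcal F_i$ be generated by the $A_j$ and $x_j(\cdot)$ with $j\le i$. For the tandem line put $b^*=4$ and $Y_i=4$, and note that B3) holds with $M=1$.

As in [14], we dominate the first server by a queue run at the largest parameter $b^*$. Call a multiple $k$ of $L$ a *marker* if $\chi_{k-1}=\chi_k=0$ in that queue. For the tandem line we also require $A_k>8$. Let $k_0=n_0L$, and let $k_1<k_2<\cdots$ be the later markers. Customers $k_m+1,\dots,k_{m+1}$ form *cycle* $m$. Put

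$$\zeta_m=k_{m+1}-k_m,\qquad n_m=k_m/L,\qquad \gamma_m=a_{n_m},\qquad \vartheta_m=\theta_{n_m}.$$

The inputs of the cycles are i.i.d. and do not depend on the algorithm. By monotonicity, the first server is empty at the start of every cycle.

After any busy period of the dominating queue, a marker occurs within $L$ customers with probability bounded away from zero. The number of busy periods in a cycle therefore has a geometric tail. The number of customers in a busy period has all moments under B1) [8], and an exponential tail under A1) by Chernoff's bound. The same is then true of $\zeta_m$. Hence

$$Z_m=\zeta_m+\sum_{k_m\le i\le k_{m+1}}Y_i\qquad(Y_{k_0}=1)$$

has bounded moments of every order, and $Z_m=O(n_m^\epsilon)$ a.s. for every $\epsilon>0$. For $n_m\le n\le n_{m+1}$,

$$|\theta_n-\vartheta_m|\le C\gamma_mZ_m^C,\qquad 0\le\gamma_m-a_n\le C\gamma_m^2\zeta_m.\tag{5}$$

Define the error and the bias of a cycle by

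$$\Xi_m=\sum_{k_m<i\le k_{m+1}}\big(g_i-f(\vartheta_m)\big),\qquad b_m=E(\Xi_m\mid\mathcal F_{k_m}).$$

When discussing one cycle, we often drop the index $m$ and number its customers $1,\dots,\zeta$. The first lemma is a standard comparison in the manner of [9].

*Lemma 3.1:* In either system, let $0<\delta<1/2$, with $\delta<\bar aM$ if $\nu=1$. If $b_m=O(\gamma_m^\delta)$ a.s., then $|\theta_n-\theta^0|=O(a_n^\delta)$ a.s.

*Proof:* Given $n$, let $n'$ be the first index with $\sum_{j=n}^{n'-1}a_j\ge1$. Then $n'-n=O(1/a_n)$. Put $\varepsilon_{j+1}=f_{j+1}-f(\theta_j)$ and

$$e_n=\max_{n\le l<n'}\Big|\sum_{j=n}^la_j\varepsilon_{j+1}\Big|.$$

Up to $O(a_nn^\epsilon)$, these sums are partial sums of $\gamma_m\Xi_m/L$ over the cycles starting in $[n,n')$. Indeed, the incomplete cycles at the two ends are of that order, and so are the telescoping terms after summation by parts. Replacing $a_j$ and $f(\theta_j)$ by $\gamma_m$ and $f(\vartheta_m)$ costs at most $C\gamma_m^2Z_m^C$ per cycle, by (5).

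The terms $\gamma_mb_m$ contribute $O(a_n^\delta)$. The terms $\gamma_m(\Xi_m-b_m)$ are martingale differences. By the Burkholder and Minkowski inequalities, their maximal partial sum has $L^p$ norm $O(a_n^{1/2})$ for every $p\ge2$. Markov's inequality and the Borel–Cantelli lemma now give $e_n=O(a_n^\delta)$ a.s.

Let $z_n=\theta_n$, $z_{j+1}=\Pi(z_j-a_jf(z_j))$, and $y_j=\theta_j-z_j$. Since $\Pi$ is monotone and nonexpansive,

$$y_{j+1}^+\le\big(y_j^+-a_j[f(\theta_j)-f(z_j)+\varepsilon_{j+1}]\big)^+,$$

and a symmetric inequality holds for the negative part. Iteration yields $|y_l|\le2e_n+C\sum_{j=n}^{l-1}a_j|y_j|$. By Gronwall's inequality, $|y_l|\le Ce_n$ for $n\le l\le n'$.

By B3), $f(\theta)/(\theta-\theta^0)\ge M'$ for some $M'>0$. For large $n$, the distance $|z_j-\theta^0|$ is therefore nonincreasing, and

$$|\theta_{n'}-\theta^0|\le e^{-M'}|\theta_n-\theta^0|+O(a_n^\delta).$$

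This proves convergence, after which $M'$ may be taken arbitrarily close to $M$. The ratio $a_{n'}/a_n$ tends to $1$ if $\nu<1$ and to $e^{-1/\bar a}$ if $\nu=1$. Dividing by $a_{n'}^\delta$ and iterating proves the lemma. ∎

The next four lemmas concern the tandem line. Its recursions give

$$V_{i+1}=\max(V_i-I_{i+1},x_{i+1}),\qquad 
\kappa_{i+1}=\mathbf 1\{\tilde D_i\ge D_{i+1}\}\big(\kappa_i+(1-\chi_i)\alpha_i\big).\tag{6}$$

In particular $V_i\le4$. At a marker $k$ we thus have $\alpha_k=1$ and $\tilde D_k\le t_k+8<t_{k+1}$, so the whole line starts every cycle empty.

We say that a *collision* follows customer $j$ if customer $j+1$ finds the first server idle and the second busy, that is, if

$$0<I_{j+1}\le V_j-x_{j+1}.\tag{7}$$

By (6), all $\kappa_i$ vanish in a cycle without collisions, while (7) implies $\kappa_{j+1}\ge1$. Within a cycle, $\kappa_j\ge0$ and $\alpha_j+\kappa_j\le j$. Also $x_j\le V_j\le\max_{i\le j}x_i$. Consequently

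$$\max_{i\le j+1}|x_i-\vartheta|\le C\gamma j^2,\qquad V_j-x_{j+1}\le C\gamma j^2.\tag{8}$$

If the parameter is held at $\theta$ throughout a cycle, (7) is impossible, and (3) sums to exactly $\zeta f(\theta)$. Updating only at markers is therefore gradient descent without noise.

*Lemma 3.2:* Under A1) and A2), $|b_m|\le C\gamma_m^\mu$.

*Proof:* By (3) and (8), $|\Xi|\le C\gamma\zeta^3+\zeta^2\mathbf 1\{\text{a collision occurs}\}$. A collision after customer $j$ requires $0<A_j-T_j\le C\gamma j^2$. Since $T_j$ is determined by the earlier interarrival times, this has conditional probability at most $C(\gamma j^2)^\mu$.

On $\{\zeta\ge j\}$, customer $j+1$ waits at most $4j$ in the dominating queue. Chernoff's bound for its emptying time then gives $E(\zeta^2\mid\mathcal F_{k_m+j})\le Cj^2$. Hence

$$|b_m|\le C\gamma+C\gamma^\mu\sum_{j\ge1}j^{2+2\mu}P\{\zeta\ge j\}\le C\gamma^\mu.\qquad∎$$

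Call cycle $m$ *short* if $\zeta_m\le\log^2n_m$, and *long* otherwise. Under A1),

$$P\{\text{some cycle with }n_m\ge N\text{ is long}\}\le\sum_{n\ge N}P\{\zeta>\log^2n\}\xrightarrow[N\to\infty]{}0.\tag{9}$$

*Lemma 3.3:* For a short cycle with $n_m$ large,

$$\vartheta_{m+1}=\vartheta_m+s_m(\theta^0-\vartheta_m)-K_m+R_m+O(\gamma_m^2\zeta_m^3),\tag{10}$$

where $s_m=\sum_{n_m\le n<n_{m+1}}a_n\in[\gamma_m,\gamma_m\zeta_m]$. If there is no collision, then $K_m=0$. Otherwise $\gamma_m/(2L)\le K_m\le\gamma_m\zeta_m^2$. The term $R_m$ vanishes unless $\vartheta_m$ is within $C\gamma_m\zeta_m^2$ of an endpoint of $[2,4]$, and then it points inward.

*Proof:* Sum (1) over the cycle. Let $K_m$ collect the terms $a_n\kappa_i/L$, and let $R_m$ collect the corrections made by $\Pi$. Since $\alpha=1$ at both markers, the telescoping terms cancel when $a_n$ is replaced by $\gamma_m$. The assertions follow from (5), (6), and (8). ∎

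The following lemma is the source of the lower bounds. Below, $A'$ is an independent copy of $A$.

*Lemma 3.4:* Under A1) there are constants $c,d_0,N_0>0$ with the following property. Let $0<d\le d_0$, $z=\theta^0-d$, $G>0$, and $\max(n_0,N_0)\le N\le N'$. Suppose that

$$\sup_{n\ge N}a_n\log^5n\le d,\qquad P\Big\{A<2,\ |A+A'-2z|\le\frac{a_{N'}}{8L}\Big\}\ge G.\tag{11}$$

Let $m$ and $m'$ be the first cycles with $n_m\ge N$ and $n_{m'}\ge N'$. Then

$$P\Big\{\vartheta_m\le z-a_N,\ \text{cycles }m,\dots,m'-1\text{ are short},\ \max_{m\le l\le m'}\vartheta_l\ge z\Big\}\le3N'e^{-cG/d}.$$

*Proof:* Put $u_l=L(\vartheta_l-z)/\gamma_l$ and $v_l=(u_l+3/8)^+$. Then $\vartheta_m\le z-a_N$ implies $v_m=0$, and $\vartheta_l\ge z$ implies $v_l>1/4$. Let $\iota_l$ be the indicator of a collision in cycle $l$.

1\) *Collisions are likely in a thin layer.* Suppose that $0<v_l\le1/4$. Put $h=\gamma_l/L$ and $j=\max(L,2)$. Then $2(z-\vartheta_l)\in[h/4,3h/4]$. Consider the event that the cycle begins with

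$$A_1,\dots,A_{j-2}>8,\qquad A_{j-1}<2,\qquad |A_{j-1}+A_j-2z|\le h/8.\tag{12}$$

For $m\le l<m'$, its conditional probability is at least $pG$, where $p=P\{A>8\}^{j-2}$.

On this event none of customers $1,\dots,j$ is a marker, and their $\kappa_i$ vanish. We have $\alpha_i=1$ for $i<j$ and $\alpha_j=2$. An update follows customer $j$. Since $|\vartheta_l-\theta^0|\le2d$ and $\gamma_l\le d$, (3) gives

$$x_{j-1}=\vartheta_l,\qquad x_j=\vartheta_l+O(dh),\qquad x_j-x_{j+1}=h+O(dh).$$

Moreover, $I_{j+1}=(A_{j-1}+A_j-x_{j-1}-x_j)^+$ and $A_{j-1}+A_j-2\vartheta_l\in[h/8,7h/8]$. If $d_0$ is small, it follows that

$$0<I_{j+1}<x_j-x_{j+1}\le V_j-x_{j+1}.$$

Thus (12) forces $\iota_l=1$.

2\) *A collision undoes the progress through the layer.* We claim that, if $v_l\le1/4$ and cycle $l$ is short, then

$$v_{l+1}\le(1-\iota_l)v_l+C_1d\,\zeta_l.\tag{13}$$

If $R_l\ne0$, the parameter is close to $2$ and $v_{l+1}=0$. Otherwise use (10), together with $s_l\le d\zeta_l$, $s_l\le1$, and $\gamma_l\zeta_l^2\le d$. This gives

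$$\tilde u:=\frac{L(\vartheta_{l+1}-z)}{\gamma_l}\le(1-s_l)u_l-\frac{\iota_l}2+Cd\zeta_l\le v_l-\frac38-\frac{\iota_l}2+Cd\zeta_l.$$

In particular $\tilde u^+\le Cd\zeta_l$. Since $1\le\gamma_l/\gamma_{l+1}\le2$, we have $u_{l+1}\le\tilde u+\tilde u^+$, and (13) follows.

3\) *Crossing the layer is unlikely.* Choose $c'>0$ with $Ee^{C_1c'\zeta}\le1+p$. By convexity, $Ee^{C_1c'G\zeta}\le1+pG\le2$. Put $\Psi_l=\exp(c'Gv_l/d)$, and replace $\Psi$ by zero after a long cycle.

If $v_l=0$, then (13) gives $E(\Psi_{l+1}\mid\mathcal F_{k_l})\le2$. If $0<v_l\le1/4$, then Steps 1 and 2 give

$$E(\Psi_{l+1}\mid\mathcal F_{k_l})\le\Psi_l\big(Ee^{C_1c'G\zeta}-pG\big)+2\le\Psi_l+2.$$

Start from $\Psi_m=1$ and stop at $m'$ or when $v_l$ first exceeds $1/4$. There are at most $N'$ cycles, so the stopped value has mean at most $3N'$. Markov's inequality proves the lemma with $c=c'/4$. ∎

*Lemma 3.5:* Under A1) there is a constant $B$ such that, a.s., the following holds for all large $N$. Among the cycles with $N\le n_m<2N$, every run of consecutive cycles with $\vartheta_m\le\theta^0-B/\log N$ contains at most $N^{\nu/2}$ cycles with a collision.

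*Proof:* Put $d=B/\log N\le1$ and consider only cycles in the stated range. Call a cycle *low* if $\vartheta_m\le\theta^0-d$, and *bad* if it is long or contains a collision. By (10), a low cycle that is not bad raises the parameter by at least $a_Nd/4$.

Suppose that a collision follows customer $j$, whose busy period at the first server began with customer $i$. Then $I_{j+1}=\sum_{l=i}^j(A_l-x_l)$. By (7) and (8), the average of $A_i,\dots,A_j$ is within $Ca_N\zeta^2$ of $\vartheta$. Thus $\vartheta$ lies in a set $\mathcal N$ made of at most $\zeta^2$ intervals of length $Ca_N\zeta^2$. This set depends only on the input of the cycle.

Put $\pi(y)=P\{y\in\mathcal N\}$. For any points $y_l$ at least $a_Nd/4$ apart,

$$\sum_l\pi(y_l)\le E\big[\zeta^2(1+C\zeta^2/d)\big]\le C/d.\tag{14}$$

Let $p_m$ be the conditional probability that cycle $m$ is bad. Then $p_m\le\pi(\vartheta_m)+P\{\zeta>\log^2N\}$. Also $p_m\le1-P\{A>8\}^L$, because $L$ gaps exceeding $8$ make a short cycle without collisions.

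Start at a low cycle, and stop after the first bad cycle or at the end of the run. By (14), $\sum p_m\le C/d$ up to this time. Hence $\prod(1-p_m)\ge e^{-C_2/d}$, where $C_2$ does not depend on $B$. The indicator that no bad cycle has occurred, divided by this product, is a martingale with mean one. So the run ends without another bad cycle with conditional probability at least $e^{-C_2/d}$.

Take $B=4C_2/\nu$, so that this bound is $N^{-\nu/4}$, and apply it anew after each bad cycle. The assertion fails for a given $N$ with probability at most $N(1-N^{-\nu/4})^{N^{\nu/2}}$. These probabilities are summable. ∎

We now turn to the single server. There, the mean effects of all changes in the order of events share one scalar factor. They cannot cancel in $f$, so the Lipschitz continuity of $f$ controls them.

*Lemma 3.6:* Under B1)–B3), $|b_m|\le C\gamma_m^{3/4}Y_{k_m}^C$ whenever $n_m$ is large.

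*Proof:* All expectations are conditional on $\mathcal F_{k_m}$. Consider any sequence $\sigma=(\sigma_i)$ of parameters in $(a^*,b^*)$ for the customers of the cycle, where $\sigma_i$ depends only on earlier inputs. Put $\|\sigma\|=\max_{i\le\zeta}|\sigma_i-\vartheta|$. Let $\chi_i^\sigma$ and $g_i^\sigma$ be the resulting quantities in (2) and (4), and define

$$\hat\alpha_i^\sigma=\chi^\sigma_{i-1}\hat\alpha^\sigma_{i-1}+x_i'(\vartheta),\qquad \hat\alpha_0^\sigma=0,\qquad S^\sigma=\sum_{i\le\zeta}\hat\alpha_i^\sigma.$$

Since $x_i'\ge0$, the sum $S^\sigma$ is nondecreasing in $\sigma$. Let $w_i=J_t(T_i(\vartheta),\vartheta)$ be computed at the fixed parameter $\vartheta$. Its steady-state mean $\bar w$ is bounded uniformly in $\vartheta$.

1\) We show that, for a number $\Gamma$ not depending on $\sigma$,

$$E\sum_{i\le\zeta}g_i^\sigma=\Gamma+\bar w\,ES^\sigma+O\big(E[\|\sigma\|Z^C]\big).\tag{15}$$

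System times under $\sigma$ and under $\vartheta$ differ by at most $\|\sigma\|Z$. By B1) and B2),

$$g_i^\sigma=w_i\hat\alpha_i^\sigma+J_\theta(T_i(\vartheta),\vartheta)-c_0x_i'(\vartheta)+O(\|\sigma\|Z^C).$$

Furthermore,

$$\hat\alpha_i^\sigma=\sum_{j\le i}x_j'(\vartheta)-\sum_{j<i}(1-\chi_j^\sigma)\hat\alpha_j^\sigma.$$

So $\sum_i(w_i-\bar w)\hat\alpha_i^\sigma$ depends on $\sigma$ only through

$$\sum_{j<\zeta}(1-\chi_j^\sigma)\hat\alpha_j^\sigma\sum_{j<i\le\zeta}(w_i-\bar w).\tag{16}$$

Let $w_i^{(j)}$ be the analogue of $w_i$ for the queue at parameter $\vartheta$ restarted empty with customer $j+1$. If $\chi_j^\sigma=0$, that customer waits at most $\|\sigma\|Z$ in the original queue at parameter $\vartheta$. Hence $|w_i-w_i^{(j)}|\le C\|\sigma\|Z^C$.

By domination, a busy period of the restarted queue ends at the stopping time $\zeta$. The sums of $w_i^{(j)}-\bar w$ over its busy periods are i.i.d. with mean zero. Wald's identity gives

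$$E\Big(\sum_{j<i\le\zeta}(w_i^{(j)}-\bar w)\,\Big|\,\mathcal F_{k_m+j}\Big)=0\quad\text{on }\{j<\zeta\}.$$

The factor $(1-\chi_j^\sigma)\hat\alpha_j^\sigma$ is $\mathcal F_{k_m+j}$-measurable. Thus (16) has mean $O(E[\|\sigma\|Z^C])$, which proves (15).

2\) For a constant parameter $\theta$, the renewal-reward theorem gives

$$J(\theta)E\zeta=E\sum_{i\le\zeta}\big[J(T_i(\theta),\theta)+c_0(A_i-x_i(\theta))\big].$$

Because $x_i'\ge0$, the right derivative of the $i$th summand is $g_i$, even when events coincide. By dominated convergence, $E\sum_{i\le\zeta}g_i=f(\theta)E\zeta$.

Put $e=\gamma^{3/4}$, and let $S^\pm$ correspond to the constant parameters $\vartheta\pm e$. Subtract the two instances of (15). Since $f$ is Lipschitz,

$$|\bar w|\,E(S^+-S^-)\le Ce\,EZ^C.\tag{17}$$

3\) Now let $\sigma$ be generated by the algorithm, so that $\|\sigma\|\le C\gamma Z^C$. If $\|\sigma\|\le e$, then $S^-\le S^\sigma\le S^+$. In all cases, therefore,

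$$|S^\sigma-S^-|\le S^+-S^-+Z^2(\|\sigma\|/e)^3\le S^+-S^-+CeZ^C.$$

Compare (15) for $\sigma$ and for $\vartheta-e$, and apply (17). We obtain $|b_m|\le Ce\,EZ^C\le Ce\,Y_{k_m}^C$. ∎

*Proof of Theorems 2.1 a) and 2.3:* Combine Lemma 3.1 with Lemma 3.2 for the tandem line. For the single server, $Y_i=O(i^\epsilon)$ a.s., so Lemma 3.6 gives $b_m=O(\gamma_m^{1/2})$. Apply Lemma 3.1 with an exponent slightly larger than $\delta$. ∎

*Proof of Theorem 2.2 a):* By (9), almost surely all but finitely many cycles are short. Put $\Delta_m=|\vartheta_m-\theta^0|$. Let $N=2^j$ be large, let $d=B/\log N$, and let $m_j$ be the first cycle with $n_m\ge N$.

A cycle with $m_j\le m<m_{j+1}$ moves the parameter by $o(d)$. If $\Delta_m\ge d$, the error term in (10) is at most $s_m\Delta_m/2$, and so

$$\Delta_{m+1}\le(1-s_m/2)\Delta_m+K_m\mathbf 1\{\vartheta_m<\theta^0\}.$$

Along a run of such cycles the parameter stays on one side of $\theta^0$. By Lemma 3.5, the last terms sum to at most $a_NN^{\nu/2}\log^4(2N)\le N^{-\nu/3}$. Hence, for $m_j\le m\le m_{j+1}$,

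$$\Delta_m\le\max\Big\{2d,\ \Delta_{m_j}\prod_{l=m_j}^{m-1}(1-s_l/2)\Big\}+N^{-\nu/3}.$$

At $m=m_{j+1}$ the product is at most $e^{-\bar a/8}$. Since $d=O(1/j)$, iteration gives $\Delta_{m_j}=O(1/j)$. The last display and (8) extend this bound to all iterates. ∎

*Proof of Theorems 2.1 b) and 2.2 b):* For $H_\mu$, put $\rho(n)=a_n^\mu/\log n$ and $d_q=r^q$. For $H_0$, put $\rho(n)=1/(\log n\,(\log\log n)^4)$ and $d_q=2^{-q}$. In both cases $\rho$ is decreasing and $a_n\log^5n=o(\rho(n))$.

Let $c_1>0$ be a constant to be chosen. For large $q$, let $N_q$ be the largest $N$ with $c_1\rho(N)\ge d_q$. Then $c_1\rho(N_q)\sim d_q$ and $\sum_q1/N_q<\infty$. We claim that, for all large $q$,

$$P\Big\{A<2,\ |A+A'-2(3-d_q)|\le\frac{a_{N_q}}{8L}\Big\}\ge c_2\,\rho(N_q)\log N_q,\tag{18}$$

where $c_2>0$ does not depend on $c_1$. In both cases we require $U=1$ and $U'=5$, which has probability $1/9$.

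For $H_\mu$, let $j$ be the least integer with $r^j\le a_{N_q}/(8L)$. Then $j\ge q$ for large $q$. Require $\epsilon_q=\epsilon_q'=-1$, and $\epsilon_i=-\epsilon_i'$ for every other $i\le j$. Then

$$|X+X'+2d_q|\le2r^{j+1}/(1-r)\le r^j.$$

The total probability is $2^{-j}/18=r^{j\mu}/18\ge c_2a_{N_q}^\mu$, which proves (18).

For $H_0$, require $Q=Q'=q$. Then $|X+X'+2d_q|\le2e^{-2^q}$. This is below $a_{N_q}/(8L)$ for large $q$, because $\log N_q=o(2^q)$. The total probability is at least $1/(36q^4)$, and $\log\log N_q\sim q\log2$. This proves (18) for $H_0$.

Let $n_0$ be large, and let $q_0$ be the first $q$ with $N_q>n_0$. For each $q\ge q_0$, apply Lemma 3.4 with

$$d=d_q,\qquad N=\max(N_{q-1},n_0),\qquad N'=N_q,$$

and with $G$ equal to the right side of (18). The first condition in (11) holds because $d_q$ has the order of $\rho(N_{q-1})$. Since $G/d_q\ge(c_2/c_1)\log N_q$, a small $c_1$ makes the bound in the lemma at most $3/N_q$.

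The starting condition $\vartheta_m\le z-a_N$ holds at stage $q_0$, because the initial value is fixed below $3$. Success at stage $q-1$ supplies it at stage $q$, because $d_{q-1}\ge2d_q\ge d_q+a_N$. By (9) and the summability of $1/N_q$, all cycles are short and all stages succeed, with probability tending to one as $n_0\to\infty$.

On this event, let period $n$ belong to a cycle $l$ with $N_{q-1}\le n_l<N_q$. By (8) and (11),

$$\theta^0-\theta_n\ge d_q-C\gamma_l\log^4n_l\ge d_q/2\ge c\,\rho(N_{q-1})\ge c\,\rho(n).\qquad∎$$

## IV. The PARMSR Algorithm for the Tandem Line with Periodic Arrivals

With i.i.d. arrivals, the algorithm eventually crosses each barrier during a long run without collisions. A periodic schedule can forbid such runs.

Put $j=\max(L,2)$. Let the interarrival times repeat in blocks of $4L$, beginning with the first customer. In each block, take $A_{j-1}=1$, $A_j=5$, and all other values equal to $9$. The line is stable for every $\theta\in[2,4]$. As before, $J(\theta)$ is a constant plus $\frac12(\theta-\theta^0)^2$. At every fixed $\theta$, the average IPA estimate over a block is exactly $f(\theta)$.

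*Theorem 4.1:* For these arrivals there is $d_1>0$ with the following property. If $\theta^0\in(3,3+d_1]$, the initial value is fixed in $[2,3)$, and $n_0$ is large enough, then $\theta_n\to3$, although $f(3)\ne0$.

*Proof:* Each block ends at a marker. We may therefore use the blocks as cycles in (8), in Lemma 3.3, and in the deterministic parts of the proof of Lemma 3.4. Take $z=3$ and $d=\theta^0-3$. Choose $d_1\le d_0$ with $4LC_1d_1\le1/4$.

For large $n_0$, all blocks are short, the first condition in (11) holds with $N=n_0$, and $v_0=0$. Every block satisfies (12), so $\iota_l=1$ whenever $0<v_l\le1/4$. By (13) and induction, $v_l\le4LC_1d\le1/4$ for all $l$. Thus $\vartheta_l<3$ for all $l$.

An idle time that does not follow customer $j$ of a block is either zero or at least $3$. By (7) and (8), a collision therefore requires $|\vartheta_l-3|\le C\gamma_l$. Whenever $\vartheta_l<3-C\gamma_l$, (10) gives $\vartheta_{l+1}\ge\vartheta_l+\gamma_ld/2$. Every block moves the parameter by $O(\gamma_l)$, and $\sum_l\gamma_l=\infty$. Hence $\vartheta_l\to3$, and (8) gives $\theta_n\to3$. ∎

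## V. Concluding Remark

The restriction $\delta<\mu$ in [14] can be removed for one server under B1)–B3), whereas no exponent above $\mu$ holds in general for two servers. Smoothness of the performance measure and exactness of IPA at fixed parameters thus do not ensure any polynomial rate for fixed-period updating.

The examples are worst cases. They use an estimator with zero cycle variance, arrival laws adapted to the optimum, and a start below the optimum. We have not determined whether a positive cycle variance restores the usual rate. The factor $\log n$ in Theorem 2.1 and the factor $(\log\log n)^4$ in Theorem 2.2 also remain between the upper and lower bounds.
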